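\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A Sharp False Alarm Bound for Weighted Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighted runs test of Beaujean and Caldwell is considered for $N\to\infty$
independent normal observations with known background and variance. At a fixed
level $\alpha\le1/2$, almost all of its false alarms are shown to be avoidable.
A test of size $N^{-1/3+o(1)}$ is constructed which, together with a coin that
rejects with probability $\alpha$, has at least the power of the runs test up to
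$o(1)$, uniformly over all mean vectors in $\mathbb{R}^N$. A matching lower bound
shows that the exponent $1/3$ and its leading correction are optimal. The
construction applies to arbitrary weights, and its exponent is also optimal for
the longest run test. For signals that occupy $N^{o(1)}$ observations, any
fraction of the exposure above $3/4$ suffices to match the $\chi^2$-weighted test
asymptotically, and no fraction below $3/4$ does.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A significance test obtains its power by accepting a certain rate of false
alarms. When the form of the signal is unknown, it is hard to say whether this
rate is well spent. Two tests usually favor different signals, and neither can be
called the better one. A firm verdict is possible only if one test does as well as
the other against every signal. It is then natural to ask how few false alarms
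are compatible with the entire power function of a given test.

We study this question for an ordered set of independent normal observations.
After subtracting the known background and dividing by the known standard
deviations, the data are
\begin{equation}
X_i\sim\mathcal{N}(\mu_i,1),\qquad i=1\dots N .
\end{equation}
The hypothesis $\mathcal{H}$ states that the \emph{signal} $\mu\in\mathbb{R}^N$
vanishes. Probabilities and expectations are written $P_\mu$ and $\E_\mu$. A test
is a function $\psi$ of the data with values in $[0,1]$. Its \emph{size}, or false
alarm rate, is $\E_0\psi$, and its \emph{power} is $\E_\mu\psi$.

Call $X_i$ a \emph{success} if $X_i>0$ and a \emph{failure} otherwise. A
\emph{run} is a maximal block of consecutive successes. Tests based on the lengths
of runs are classical \cite{mood,bk}. Beaujean and Caldwell \cite{bc} proposed to
give each run $A$ a weight $w(A)$ and to use the largest weight, $T$, as the test
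statistic. Given a threshold $t$, we call a run \emph{critical} if $w(A)\ge t$. The
\emph{runs test} rejects $\mathcal{H}$ if there is a critical run. We denote its
power by $\beta(\mu)$ and its size by $\alpha=\beta(0)$. The main example of
\cite{bc} is the $\chi^2$ weight $w(A)=\sum_{j\in A}X_j^2$. Its exact null
distribution is derived there, and simulations show a gain over the ordinary
$\chi^2$ test for localized peaks. The method was extended to long sequences in
\cite{bcr} and to filtered spectra in \cite{mc}, in both cases for axion searches.

The closest theoretical work known to us is that of Arias-Castro and Grimmett
\cite{ag}. They show that tests based on connected sets of exceedances, such as
the longest run, need stronger signals than the scan statistic \cite{adh,cw} to
detect a wide block of constant height. That comparison concerns a specified
family of signals. For unrestricted signals, the complete class theorem of
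Birnbaum \cite{birnbaum} says that an admissible test has a convex acceptance
region, but it does not say how much is lost otherwise. Power enhancement
\cite{fly,kp} adds a component of vanishing size to a given test. In the present
problem a component of vanishing size turns out to replace the test.

The goal of this paper is to find the smallest size of such a replacement. It is
defined in three steps:
\begin{enumerate}
\item Take a test $\psi$ and an independent coin that rejects with probability
$\alpha$. The coin supplies the trivial power $\alpha$, which requires no data.
\item Fix a tolerance $\varepsilon\in(0,\frac12)$. Say that $\psi$
\emph{reproduces} the runs test if
\begin{equation}
\alpha+(1-\alpha)\,\E_\mu\psi\ \ge\ \beta(\mu)-\varepsilon
\qquad\text{for all }\mu\in\mathbb{R}^N. \label{eq:reproduce}
\end{equation}
\item Let $\alpha^*$ be the infimum of the sizes of all tests that reproduce the
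runs test.
\end{enumerate}
Condition \eqref{eq:reproduce} covers one peak or many, of any width, shape and
sign. For the $\chi^2$ weight, with $t=\mathcal{O}(\log N)$ and
$\alpha\le\frac12$, we prove that as $N\to\infty$
\begin{equation}
\alpha\asymp Ne^{-3t/8},\qquad
\alpha^*=N\exp\left(-\frac t2+\left(\frac14+o(1)\right)
\frac{t\log\log t}{\log t}\right). \label{eq:main}
\end{equation}
The first relation is a routine calculation. The second is our main result. It
gives $\alpha^*=\alpha^{4/3}N^{-1/3+o(1)}$.

The paper is organized as follows. In sec.~\ref{sec:runs} we identify a class of
runs that can be ignored whatever the weight, construct a test that ignores them,
and prove the matching lower bound. This determines the exponent of $\alpha^*$ for
a family of weights reaching from the length of a run to its $\chi^2$. In
sec.~\ref{sec:example} we consider narrow signals and measure the possible
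improvement in exposure instead of size. The scope of the results is discussed in
sec.~\ref{sec:discussion}. The appendix contains the proof that the constructed
test works for all signals simultaneously.

\section{False alarms of the runs test\label{sec:runs}}

All limits refer to $N\to\infty$, and inequalities are asserted for sufficiently
large $N$. We write $n=\log N$. The standard normal distribution function is
$\Phi$, and $\Pb=1-\Phi$. The restriction of $X$ to an index set $I$ is $X_I$, and
$\|\cdot\|$ is the Euclidean norm. We often use the Chernoff bound
\begin{equation}
P(\chi^2_d\ge y)\le\exp\left(-\frac y2+\frac\ell2\left(1+\log\frac y\ell\right)\right),
\qquad d\le\ell\le y. \label{eq:chernoff}
\end{equation}
Explicit results will be given under the following assumptions:
\begin{enumerate}
\item The weight is $w_s(A)=\sum_{j\in A}X_j^s$ with a fixed $s\in[0,2]$.
\item The threshold satisfies $t=\mathcal{O}(n)$.
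\item The size satisfies $\alpha\le\frac12$.
\end{enumerate}
Thus $s=2$ is the test of \cite{bc}, and $s=0$ is the longest run test. The
assumptions force $t>n/3$. Indeed, a block of $\lceil n/3\rceil$ observations has
all entries above $1$ with null probability at least $e^{-2}N^{-2/3}$, so such a
block exists with probability tending to one. In particular $\log t\sim\log n$.

Let us first find $\alpha$ for $s=2$. We use the standard device of treating the
runs as independent samples; cf.\ \cite{gsw}. Continue the data to an infinite
sequence. Under $\mathcal{H}$ its runs are independent, a run has length $l$ with
probability $2^{-l}$, and its weight is then $\chi^2_l$ distributed. The density of
the weight is therefore
\begin{equation}
\frac{e^{-y/2}}{y}\sum_{l\ge1}\frac{(y/8)^{l/2}}{\Gamma(l/2)}
=\frac{e^{-y/2}}{\sqrt{8\pi y}}+\frac14e^{-3y/8}\,\Phi\!\left(\frac{\sqrt y}2\right),
\label{eq:density}
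\end{equation}
where we used $\sum_{j\ge0}z^j/\Gamma(1+j/2)=2e^{z^2}\Phi(\sqrt2z)$. A run is thus
critical with probability $(\frac23+o(1))e^{-3t/8}$. Let $R$ be the number of runs
that start among the first $N$ observations. By the bounded differences
inequality, $|R-N/4|\le N^{2/3}$ except with probability
$\mathcal{O}(e^{-N^{1/3}})$. Since $T$ lies between the largest of the first $R-1$
weights and the largest of the first $R$ weights,
\begin{equation}
-\log(1-\alpha)=(1+o(1))\,\frac N6\,e^{-3t/8}. \label{eq:null}
\end{equation}
In particular $t\ge\frac83n-\mathcal{O}(1)$. As a check, for $N=1000$ and
$\alpha=5\%,1\%,0.1\%$, Eq.~\eqref{eq:null} gives $t=21.6,\,25.9,\,32.1$. The
simulated values in \cite[Table 1]{bc} are $21.6,\,25.9,\,32.0$.

At $y=t$ the sum in \eqref{eq:density} is dominated by $l\approx t/4$. A typical
false alarm is a long run of residuals of moderate height. The starting point of
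our construction is that \emph{no signal can produce such a run reliably at a given
place}: a low signal lets the noise interrupt the run, and a high signal makes the
run high.

To make this precise, let $I$ be an interval of length $l$, and let $\bar\mu$ be
the average of $\mu$ over $I$. Concavity of $\log\Phi$ gives
\begin{equation}
P_\mu(X_j>0\text{ for all }j\in I)\le\Phi(\bar\mu)^l\le e^{-l\Pb(\bar\mu)}.
\label{eq:allsuccess}
\end{equation}
Let $b\ge0$. If $\bar\mu>b+1$, the average of $X_I$ falls below $b$ with
probability at most $e^{-l/2}$. If $\bar\mu\le b+1$, we apply
\eqref{eq:allsuccess}. Hence for every $\mu$
\begin{equation}
P_\mu(I\text{ is a run with average below }b)\le e^{-l\Pb(b+1)}. \label{eq:flat}
\end{equation}
From now on we set
\begin{equation}
b=\sqrt{2\log n}-2,\quad L_0=\frac n{(\log n)^2},\quad
L=\left\lceil\frac{20\,n}{\log n}\right\rceil,\quad M=\lceil2n^2\rceil .
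\end{equation}
A run is called \emph{flat} if its average is below $b$ and, in addition, either
its length is at least $L$, or its length is at least $L_0$ and its sum of squares
is at least $5n/2$.

Inequality \eqref{eq:flat} alone does not permit us to ignore flat runs. A signal
spread over many places may produce a flat critical run somewhere, and the runs
test then has real power. We must detect all these signals at almost no cost in
size. To this end we count \emph{near misses}: blocks that would be critical runs
if a few signs were reversed. Counting moderately unusual events is familiar from
higher criticism \cite{dj}. Here the sign reversals relate the count to $\beta(\mu)$
for any signal and any weight.

Let $J_i=\{i,\dots,i+L-1\}\cap\{1,\dots,N\}$. Let $E_i$ be the event that a critical
run with length in $[L,M]$ starts at $i$, and put
\begin{equation}
\lambda=\sum_{i=1}^NP_0(E_i),\qquad B=\binom L{20}.
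\end{equation}
Let $F_i$ be the event that exactly $20$ entries of $X_{J_i}$ are negative and that
reversing their signs gives a data set in $E_i$. The test $\psi_w$ rejects
$\mathcal{H}$ if at least one of the following occurs:
\begin{enumerate}
\item Some critical run is not flat, or some run is longer than $M$.
\item The total sum of squares satisfies $\|X\|^2\ge N+N^{2/3}$.
\item The count $U=\#\{i:\|X_{J_i}\|^2\ge7n/3\}$ is at least $n^3$.
\item The count $W=\#\{i:F_i\text{ occurs}\}$ is at least $B\lambda+n^{14}$.
\end{enumerate}
The next result is proved in the appendix. It does not need assumptions 1 and 2.

\begin{prop}\label{prop:general}
There is a sequence $\varepsilon_N\to0$ such that the following holds for all
sufficiently large $N$. Let $w$ be any measurable function of the sequence of
values in a run, and let $t$ be any threshold with $\alpha\le\frac12$. Then
\begin{gather}
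\E_0\psi_w\le P_0(\text{some critical run is not flat})+e^{-n^2},\label{eq:size}\\
\alpha+(1-\alpha)\,\E_\mu\psi_w\ge\beta(\mu)-\varepsilon_N
\qquad\text{for all }\mu\in\mathbb{R}^N.\label{eq:power}
\end{gather}
\end{prop}

For the weights $w_s$ this construction has the best possible exponent.

\begin{prop}\label{prop:sharp}
Fix $\varepsilon\in(0,\frac12)$ and $s\in[0,2]$. Let $w=w_s$,
$t=\mathcal{O}(\log N)$ and $\alpha\le\frac12$. Then
\begin{equation}
\log\alpha^*=
\begin{cases}
\log N-\dfrac t2+\left(\dfrac14+o(1)\right)\dfrac{t\log\log t}{\log t}, & s=2,\\[3mm]
-\left(\dfrac12+o(1)\right)t\,(2\log t)^{1-s/2}, & s<2.
\end{cases}\label{eq:sharp}
\end{equation}
The upper bound is attained by $\psi_w$. The lower bound remains true if
\eqref{eq:reproduce} is required only for nonnegative signals supported on one
interval of length $\mathcal{O}(\log N)$.
\end{prop}

\begin{proof}
\emph{Upper bound.} By Proposition~\ref{prop:general}, $\psi_w$ reproduces the runs
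test, so it suffices to evaluate \eqref{eq:size}. Put $\ell=t/b^s$ and
$Q=\ell b^2=t\,b^{2-s}$. Consider a critical run of length $l$ that is not flat.

Suppose $l\ge\ell$. If $s<2$, then $\ell\ge L$. If $s=2$, then $\ell\ge L_0$, and the
sum of squares is at least $t\ge5n/2$. In either case the average of the run must be
at least $b$. The null probability that such a run exists is at most
$N\sum_{l\ge\ell}e^{-lb^2/2}\le2Ne^{-Q/2}$.

Suppose $l<\ell$. This is impossible for $s=0$. For $s>0$, H\"older's inequality
gives $t\le\ell^{1-s/2}(\sum X_j^2)^{s/2}$, that is, $\sum X_j^2\ge Q$. The run lies
in one of $N$ windows of length at most $\ell$, to which we apply
\eqref{eq:chernoff}. Altogether
\begin{equation}
\alpha^*\le\E_0\psi_w\le3N\,e^{-Q/2}\,(\sqrt e\,b)^{\ell}+e^{-n^2}.
\end{equation}
The last term is negligible because $Q=\mathcal{O}(n\log n)$. Recall that
$b^2\sim2\log t$. For $s=2$ we have $Q=t$ and
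$\ell\log(\sqrt e\,b)\sim t\log\log t/(4\log t)$. For $s<2$, both $n$ and
$\ell\log b$ are $o(Q)$. This proves the upper bound.

\emph{Lower bound for $s=2$.} Let $\psi$ satisfy \eqref{eq:reproduce}. Since
$\alpha\le\frac12$,
\begin{equation}
\E_\mu\psi\ge1-2\varepsilon-2(1-\beta(\mu)). \label{eq:need}
\end{equation}
Fix $\eta\in(0,1)$ and put $a=\sqrt{2\log t}$. Let $V$ be uniform on
$[a,(1+\eta)a]$, and let $l=\lceil t/\E V^2\rceil\asymp t/\log t$. Choose
$\lfloor N/l\rfloor$ disjoint blocks of length $l$. For a block $I$, let $P_I$ be
the distribution of the data when the $\mu_j$, $j\in I$, are independent copies of
$V$ and all other $\mu_j$ vanish.

Under $P_I$, the variable $\|X_I\|^2$ has mean $t+l+\mathcal{O}(a^2)$ and variance
$\mathcal{O}(la^4)=o(l^2)$. It therefore lies in $[t,t+2l]$ with probability
$1-o(1)$. A failure occurs in $I$ with probability at most $l\Pb(a)\le l/t\to0$.
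Thus the runs test rejects with probability $1-o(1)$. Averaging \eqref{eq:need}
over $\mu$ shows that $\psi$ rejects under $P_I$ with probability at least
$1-2\varepsilon-o(1)$.

Let $\Omega_I$ be the event that $t\le\|X_I\|^2\le t+2l$ and $\|X_{I'}\|^2<t$ for
all other blocks $I'$. These events are disjoint. By \eqref{eq:chernoff} and
\eqref{eq:null}, $N\,P(\chi^2_l\ge t)\le Ne^{-t/2+o(t)}\to0$, so
$P_I(\Omega_I)\to1$. For $j\in I$ the density of $X_j$ under $P_I$ is at most
$1/(\eta a)$. Hence on $\Omega_I$
\begin{equation}
\frac{\mathrm{d}P_I}{\mathrm{d}P_0}\le\Lambda\equiv
\left(\frac{\sqrt{2\pi}}{\eta a}\right)^{l}e^{t/2+l}.
\end{equation}
Summing over the blocks,
\begin{equation}
\E_0\psi\ge\sum_I\E_0[\psi\ind_{\Omega_I}]
\ge\left\lfloor\frac Nl\right\rfloor\frac{1-2\varepsilon-o(1)}{\Lambda}.
\end{equation}
Therefore $\log\E_0\psi\ge n-t/2+l\log a-\mathcal{O}(l)$. Here
$l\ge t/(2(1+\eta)^2\log t)$ and $\log a\sim\frac12\log\log t$. As $\eta$ is
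arbitrary, the claim follows.

\emph{Lower bound for $s<2$.} Keep $a$ and $\eta$. Let $\mu$ equal $a$ on one block
$I$ of length $l=\lceil(1+\eta)t/a^s\rceil$ and vanish elsewhere. A failure occurs
in $I$ with probability at most $l\Pb(a)\le l/(at)\to0$. Moreover
$\E_\mu\bigl||X_j/a|^s-1\bigr|\to0$ for $j\in I$, so
$\sum_{j\in I}|X_j|^s/(la^s)\to1$ in probability. Thus $\beta(\mu)\to1$, and by
\eqref{eq:need} the power of $\psi$ stays bounded away from zero. The
Neyman--Pearson lemma gives
\begin{equation}
\E_0\psi\ge\Pb\bigl(a\sqrt l+\mathcal{O}(1)\bigr)
=\exp\left(-\tfrac12(1+\eta+o(1))\,t\,a^{2-s}\right).
\end{equation}
Again $\eta$ is arbitrary.
\end{proof}

Combining \eqref{eq:sharp} with \eqref{eq:null} eliminates the threshold.

\begin{cor}
For the $\chi^2$ weight with $t=\mathcal{O}(\log N)$ and $\alpha\le\frac12$, and for
every fixed $\varepsilon\in(0,\frac12)$,
\begin{equation}
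\alpha^*=\alpha^{4/3}N^{-1/3+o(1)}.
\end{equation}
\end{cor}

\section{Example\label{sec:example}}

In the axion searches of \cite{bcr,mc} the signal occupies a few bins of a long
spectrum, and the noise is reduced by measuring longer. With a fraction $\rho$ of
the exposure, the standardized signal is $\sqrt\rho\,\mu$ instead of $\mu$. We ask
how much exposure can be saved at the same level, without loss of power against
any narrow signal.

\begin{prop}\label{prop:exposure}
Consider the $\chi^2$-weighted runs test of fixed size $\alpha\in(0,\frac12]$. Let
$\mathcal{S}$ be the set of signals with at most $m$ nonzero entries, where
$1\le m=N^{o(1)}$, and fix $\rho>0$.
\begin{enumerate}
\item If $\rho>\frac34$, there are tests $\psi$ of size $\alpha$ with
$\E_{\sqrt\rho\mu}\psi\ge\beta(\mu)-o(1)$ uniformly in $\mu\in\mathcal{S}$.
\item If $\rho<\frac34$, then for any tests $\psi$ of size at most $\alpha$ there
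are $\mu\in\mathcal{S}$ with $\beta(\mu)\to1$ and
$\E_{\sqrt\rho\mu}\psi\le\alpha+o(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:null}, $t=\frac83n+\mathcal{O}(1)$. For the first part choose constants
with $2<u<\rho c$ and $c<\frac83$. For a small $\delta>0$, consider all windows $J$
of length $d=\lceil\delta n\rceil$, and reject if $\|X_J\|^2\ge un$ for one of them.
By \eqref{eq:chernoff} the size tends to zero if $\delta$ is small enough. Add a
coin to bring the size to $\alpha$. The power is then at least $\alpha-o(1)$
everywhere. If $\|\mu_J\|^2\ge cn$ for some window, projecting $X_J$ on the
direction of $\mu_J$ shows that the power at $\sqrt\rho\,\mu$ tends to one.

It remains to show that $\beta(\mu)\le\alpha+o(1)$ if $\|\mu_J\|^2<cn$ for all
windows. Write $X=\mu+Z$, and take $\delta$ so small that
$\sqrt c+\sqrt{2\delta}<\sqrt{8/3}$. By \eqref{eq:allsuccess}, a window consists of
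successes with probability at most $\exp(-d\,\Pb(\sqrt{c/\delta}))$. Also,
$\|X_J\|^2\ge t$ implies $\|Z_J\|^2\ge2d$, which has probability at most
$(2/e)^{d/2}$. Both bounds decay as a power of $N$. Only $N^{o(1)}$ windows contain
or adjoin a point of the support of $\mu$, so with probability $1-o(1)$ neither
event occurs in any of them. A run that contains or adjoins a point of the support
either contains such a window or is contained in one. Hence no such run is
critical. Every other run of $X$ is a run of $Z$ with the same weight, and the
claim follows.

For the second part choose $\frac83<c<2/\rho$, and let $\mu$ have a single entry
$\sqrt{cn}$ at a uniformly random position. Then $\beta(\mu)\to1$. The reduced
height $h=\sqrt{\rho cn}$ lies below the classical detection limit $\sqrt{2n}$
\cite{is}. Indeed, the likelihood ratio is $Y=N^{-1}\sum_ie^{hX_i-h^2/2}$. For
independent centered variables $\xi_i$ and $1\le r\le2$ one has
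$\E|\sum\xi_i|^r\le2\sum\E|\xi_i|^r$ \cite{vbe}. Therefore
\begin{equation}
\E_0|Y-1|^r=\mathcal{O}\bigl(N^{1-r}e^{r(r-1)h^2/2}\bigr)\to0
\end{equation}
for $r>1$ close to one. The average power of any test then exceeds its size by
at most $o(1)$.
\end{proof}

\section{Discussion\label{sec:discussion}}

We have determined how far the false alarm rate of the weighted runs test can be
lowered while its whole power function is kept, in the sense of
\eqref{eq:reproduce}. The rate per observation of the $\chi^2$-weighted test is of
order $e^{-3t/8}$, whereas $e^{-t/2+o(t)}$ is necessary and sufficient. For narrow
signals the ratio of these exponents is the efficiency $3/4$. For the longest run
test at a threshold $t\sim\log_2N$ with $\alpha\le\frac12$ the effect is stronger
still, since \eqref{eq:sharp} gives $\alpha^*=N^{-(1+o(1))\log_2\log N}$.

Such a reduction is not available for every test. The ordinary $\chi^2$ test is most
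powerful, at each level, against a signal drawn uniformly from the sphere
$\|\mu\|^2=C\sqrt N$. At a fixed level its power there is close to one for large $C$.
For fixed $C$ this power tends to zero if the level does. The analogue of
$\alpha^*$ for that test therefore stays bounded away from zero.

The results are asymptotic, they assume a known background and variance, and they
compare powers up to an additive error. The constants in rules 2--4 were chosen to
keep the proof short, and $\psi_w$ is not proposed for data sets of practical size.
The correction in \eqref{eq:main} also indicates slow convergence. At $N=10^4$ and
$\alpha=5\%$, the leading gain in the logarithm of the size is $t/8\approx3.5$,
while $t\log\log t/(4\log t)\approx2.5$. Finding $\alpha^*$ at such values of $N$
remains open.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix}

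\subsection*{Near Misses and Local Dependence}

We now prove Proposition~\ref{prop:general}. All estimates are uniform in $\mu$, $w$
and $t$. Note that $L\le n$, and that $B=n^{20-o(1)}$ with $B\le n^{20}$.

\begin{defn}
Let $D_i=\{i-1,\dots,i+M\}\cap\{1,\dots,N\}$. An event is \emph{local at} $i$ if it
is determined by $X_{D_i}$. Let $C_i$ be the event that a run as in rule 1 starts at
$i$. For a given signal put
\begin{align}
\pi_i&=P_0(E_i), & h_i&=P_\mu(\|X_{J_i}\|^2\ge7n/3),\nonumber\\
q_i&=P_\mu(E_i), & r_i&=P_\mu(\|X_{J_i}\|^2\ge5n/2).
\end{align}
The index $i$ is \emph{hot} if $h_i>\frac12$ and \emph{cold} otherwise. It is
\emph{quiet} if $\|\mu_{D_i}\|^2\le N^{-1/6}$ and \emph{loud} otherwise.
\end{defn}

The events $C_i$, $E_i$ and $F_i$ are local at $i$. The sets $D_i$ and $D_j$ are
disjoint if $|i-j|>M+1$. We collect four estimates. The first two are of the kind
used in Poisson approximation under local dependence \cite{agg}.

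\begin{fact}\label{fact:product}
Let $C_i$ and $A_i$ be local at $i$, with $P_\mu(A_i)\le\delta$ for all $i$. Then
\begin{equation}
P_\mu(\text{no }C_i\text{ and no }A_i)\ge
P_\mu(\text{no }C_i)\prod_i(1-P_\mu(A_i))-(4M+6)\,\delta .
\end{equation}
\end{fact}

\begin{proof}
Let $H_i$ be the event that no $C_j$ occurs and none of $A_1,\dots,A_i$ occurs. Let
$H_i'$ be the event that no $C_j$ with $|j-i|>M+1$ and no $A_j$ with $j<i-M-1$
occurs. Then $H_i'$ contains $H_{i-1}$ and is independent of $A_i$. Hence
\begin{equation}
P_\mu(H_i)\ge(1-P_\mu(A_i))\,P_\mu(H_{i-1})-\delta\,P_\mu(H_i'\setminus H_{i-1}).
\label{eq:step}
\end{equation}
If an outcome lies in $H_i'\setminus H_{i-1}$, then $i$ is within distance $M+1$ of
the first $j$ for which $C_j$ occurs, or of the first $j$ for which $A_j$ occurs. So
each outcome lies in at most $4M+6$ of these sets. Now iterate \eqref{eq:step}.
\end{proof}

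\begin{fact}\label{fact:null}
We have $1-\alpha\le e^{-\lambda}+2^{-L}$, $\lambda\le1$, and $\pi_i\le5/N$ for all $i$.
\end{fact}

\begin{proof}
Let $g_i$ be the null probability that none of $E_1,\dots,E_i$ occurs, with $g_0=1$.
Consider the event that no critical run with length in $[L,M]$ ends at or before
$i-3$, and that no block of $L$ successes ends at $i-2$. Its null probability is at
least $g_{i-1}-2^{-L}$. It depends only on $X_1,\dots,X_{i-2}$, so it is independent
of $E_i$. Together with $E_i$ it excludes $E_1,\dots,E_{i-1}$, because on $E_i$ all
earlier runs end by $i-2$. Thus $g_{i-1}-g_i\ge\pi_i(g_{i-1}-2^{-L})$, or
\begin{equation}
g_i-2^{-L}\le(1-\pi_i)(g_{i-1}-2^{-L}).
\end{equation}
It follows that $1-\alpha\le g_N\le e^{-\lambda}+2^{-L}$. Since $\alpha\le\frac12$,
this gives $\lambda\le1$.

For $2\le i\le N-M$ the $\pi_i$ have a common value, which is at most $1/(N-M-1)$.
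At the ends of the sequence at most two bordering failures are waived, so every
$\pi_i$ is at most four times this value.
\end{proof}

\begin{fact}\label{fact:cold}
If $i$ is cold, then $q_i\le\exp(-n^{0.9})$, $r_i\le N^{-1/1000}h_i$, and
\begin{equation}
P_\mu(F_i)\ge B\,n^{-5}\,(q_i-r_i). \label{eq:nearmiss}
\end{equation}
For every $i$ we have $P_0(F_i)=B\pi_i$.
\end{fact}

\begin{proof}
Write $J=J_i$. If $i$ is cold, then $\|\mu_J\|^2\le7n/3$. Otherwise the projection
of $X_J$ on the direction of $\mu_J$ would already give $h_i>\frac12$. If $J$ has
fewer than $L$ elements, then $E_i$ and $F_i$ are empty. If it has $L$ elements, the
average of $\mu_J$ is at most $\sqrt{(7/60)\log n}$, and \eqref{eq:allsuccess} gives
$q_i\le\exp(-n^{1-7/120-o(1)})$.

The Gaussian isoperimetric inequality \cite{borell} states that the
$\Delta$-neighborhood of a set of standard Gaussian measure $\Phi(z)$ has measure at
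least $\Phi(z+\Delta)$. Apply it, after a translation by $\mu_J$, to the ball
$\|x\|^2<7n/3$. Here $h_i=\Pb(z)$ with $z\ge0$. With
$\Delta=(\sqrt{5/2}-\sqrt{7/3})\sqrt n$ we obtain
\begin{equation}
r_i\le\Pb(z+\Delta)\le e^{-\Delta^2/2}\,\Pb(z)\le N^{-1/1000}h_i .
\end{equation}

For any $i$ with $|J|=L$, the event $F_i$ is the disjoint union of $B$ reflections of
$E_i$, one for each subset $K\subset J$ of $20$ elements. Reversing the sign of $x_j$
multiplies the density of the data by $e^{-2\mu_jx_j}$. Hence
\begin{align}
P_\mu(F_i)&=\E_\mu\Bigl[\ind_{E_i}\sum_K\exp\Bigl(-2\sum_{j\in K}\mu_jX_j\Bigr)\Bigr]
\nonumber\\
&\ge B\;\E_\mu\Bigl[\ind_{E_i}\exp\Bigl(-\frac{40}L\sum_{j\in J}\mu_jX_j\Bigr)\Bigr],
\end{align}
by Jensen's inequality for the average over $K$. For $\mu=0$ the first line gives
$P_0(F_i)=B\pi_i$. If $i$ is cold and $\|X_J\|^2<5n/2$, then
$\sum_{j\in J}\mu_jX_j\le5n/2$ by the Cauchy--Schwarz inequality. The last
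exponential is then at least $e^{-100n/L}\ge n^{-5}$, which proves
\eqref{eq:nearmiss}.
\end{proof}

\begin{fact}\label{fact:quiet}
If $i$ is quiet and $A$ is local at $i$, then
\begin{equation}
|P_\mu(A)-P_0(A)|\le N^{-1/13}P_0(A)+N^{-3}.
\end{equation}
\end{fact}

\begin{proof}
Let $\theta=\|\mu_{D_i}\|\le N^{-1/12}$; we may assume $\theta>0$. The likelihood
ratio of $X_{D_i}$ is $e^{\theta Y-\theta^2/2}$, where $Y\sim\mathcal{N}(0,1)$ under
$P_0$ and $Y\sim\mathcal{N}(\theta,1)$ under $P_\mu$. For $|Y|\le n$ the ratio
differs from one by at most $N^{-1/13}$. The event $|Y|>n$ has probability at most
$N^{-3}/2$ under either distribution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
\emph{Step 1: the size.} A run longer than $M$ has null probability at most
$N2^{-M}=o(e^{-n^2})$. By \eqref{eq:chernoff}, rule 2 has size at most
$\exp(-N^{1/3}/8)$.

If $U\ge n^3$, some residue class modulo $L$ contributes at least $n^2$ to $U$. The
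windows in one class are disjoint. By \eqref{eq:chernoff}, each contributes with
null probability at most $N^{-7/6+o(1)}$. So rule 3 has size at most
$L\,(N^{-1/6+o(1)})^{n^2}=o(e^{-n^2})$.

By Facts~\ref{fact:null} and~\ref{fact:cold}, $\E_0W=B\lambda\le n^{20}$. Split $W$
according to the residue of $i$ modulo $M+2$. Each part is a sum of independent
indicators with variance at most $n^{20}$. If rule 4 rejects, one part exceeds its
mean by at least $n^{14}/(M+2)\sim n^{12}/2$. By Bernstein's inequality, rule 4 has
size at most $(M+2)e^{-n^4/9}$. This proves \eqref{eq:size}.

\emph{Step 2: signals found by rules 2--4.} Under any signal,
$\|X\|^2$ has mean $N+\|\mu\|^2$ and variance $2N+4\|\mu\|^2$. Local dependence gives
\begin{equation}
\mathrm{Var}_\mu U\le2L\,\E_\mu U,\qquad \mathrm{Var}_\mu W\le(2M+3)\,\E_\mu W .
\end{equation}
We apply Chebyshev's inequality three times. If $\|\mu\|^2>2N^{2/3}$, rule 2 fails
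to reject with probability $\mathcal{O}(N^{-1/3})$. If $\E_\mu U>2n^3$, rule 3 fails
to reject with probability at most $4L/n^3$. If $x=\E_\mu W-B\lambda>2n^{14}$, rule 4
fails to reject with probability at most
$4(2M+3)(B+x)/x^2=\mathcal{O}(n^{-6})$. In each case $\E_\mu\psi_w=1-o(1)$, and
\eqref{eq:power} holds. We may therefore assume
\begin{equation}
\|\mu\|^2\le2N^{2/3},\qquad\sum_ih_i=\E_\mu U\le2n^3,\qquad
\E_\mu W\le B\lambda+2n^{14}. \label{eq:remaining}
\end{equation}

\emph{Step 3: cold indices give no excess of long critical runs.} By
\eqref{eq:remaining} there are at most $4n^3$ hot indices, and by
Fact~\ref{fact:cold}
\begin{equation}
\sum_{i\text{ cold}}r_i\le2n^3N^{-1/1000}=o(1). \label{eq:rsum}
\end{equation}
Each observation belongs to at most $M+2$ of the sets $D_i$. So there are at most
$2(M+2)N^{5/6}$ loud indices. By Fact~\ref{fact:null} they contribute
$\mathcal{O}(MN^{-1/6})$ to $\lambda$. Since $B$ and $M$ are $N^{o(1)}$,
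Fact~\ref{fact:quiet} yields
\begin{equation}
\sum_{i\text{ quiet}}P_\mu(F_i)\ge B\lambda-o(1),\qquad
\sum_{i\text{ quiet}}q_i\le\lambda+o(1). \label{eq:quietsum}
\end{equation}
Subtract the first inequality from the bound on $\E_\mu W$ in \eqref{eq:remaining},
and use \eqref{eq:nearmiss}:
\begin{equation}
\sum_{i\text{ cold and loud}}(q_i-r_i)\le\frac{n^5}B\sum_{i\text{ loud}}P_\mu(F_i)
\le\frac{n^5\,(2n^{14}+o(1))}{B}=o(1).
\end{equation}
With \eqref{eq:rsum} and \eqref{eq:quietsum} this gives
$\sum_{i\text{ cold}}q_i\le\lambda+o(1)$. The terms are uniformly small by
Fact~\ref{fact:cold}. Hence, by Fact~\ref{fact:null},
\begin{equation}
\prod_{i\text{ cold}}(1-q_i)\ge e^{-\lambda}-o(1)\ge1-\alpha-o(1). \label{eq:coldproduct}
\end{equation}

\emph{Step 4: comparison of the tests.} Suppose that no $C_i$ occurs and that no
$E_i$ with cold $i$ occurs. Every critical run is then flat and has length at most
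$M$. It either starts at a hot index, or starts at a cold index and is shorter
than $L$.

For the first possibility we use \eqref{eq:flat}. The normal tail satisfies
\begin{equation}
\Pb(b+1)\asymp\frac{e^{\sqrt{2\log n}}}{n\sqrt{\log n}},
\end{equation}
so $L_0\Pb(b+1)\ge(\log n)^2$. Flat runs have length at least $L_0$. The probability
that one of length at most $M$ starts at a hot index is therefore at most
$4n^3Me^{-(\log n)^2}=o(1)$. For the second possibility, a flat run that starts at
$i$ and is shorter than $L$ forces $\|X_{J_i}\|^2\ge5n/2$. By \eqref{eq:rsum} this
happens at a cold index with probability $o(1)$.

Now apply Fact~\ref{fact:product} with $\delta=\exp(-n^{0.9})$, taking $A_i=E_i$ for
cold $i$ and $A_i=\emptyset$ for hot $i$. With \eqref{eq:coldproduct} we find
\begin{align}
1-\beta(\mu)&\ge P_\mu(\text{no }C_i,\text{ and no }E_i\text{ with cold }i)-o(1)\nonumber\\
&\ge(1-\alpha)\,P_\mu(\text{no }C_i)-o(1)\nonumber\\
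&\ge(1-\alpha)\,(1-\E_\mu\psi_w)-o(1).
\end{align}
This is \eqref{eq:power}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{mood} A.~M. Mood, The distribution theory of runs, Ann. Math. Statist. 11
(1940) 367--392.

\bibitem{bk} N. Balakrishnan, M.~V. Koutras, Runs and Scans with Applications,
Wiley, 2002.

\bibitem{bc} F. Beaujean, A. Caldwell, A test statistic for weighted runs, J.
Statist. Plann. Inference 141 (2011) 3437, arXiv:1005.3233.

\bibitem{bcr} F. Beaujean, A. Caldwell, O. Reimann, Is the bump significant? An
axion-search example, arXiv:1710.06642.

\bibitem{mc} S. Mukherjee, A. Caldwell, A general signal-agnostic test for narrow
signals on unknown backgrounds, arXiv:2612.02490.

\bibitem{ag} E. Arias-Castro, G.~R. Grimmett, Cluster detection in networks using
percolation, Bernoulli 19 (2013) 676--719.

\bibitem{adh} E. Arias-Castro, D.~L. Donoho, X. Huo, Near-optimal detection of
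geometric objects by fast multiscale methods, IEEE Trans. Inform. Theory 51 (2005)
2402--2425.

\bibitem{cw} H.~P. Chan, G. Walther, Detection with the scan and the average
likelihood ratio, Statist. Sinica 23 (2013) 409--428.

\bibitem{birnbaum} A. Birnbaum, Characterizations of complete classes of tests of
some multiparametric hypotheses, with applications to likelihood ratio tests, Ann.
Math. Statist. 26 (1955) 21--36.

\bibitem{fly} J. Fan, Y. Liao, J. Yao, Power enhancement in high-dimensional
cross-sectional tests, Econometrica 83 (2015) 1497--1541.

\bibitem{kp} A.~B. Kock, D. Preinerstorfer, Superconsistency of tests in high
dimensions, arXiv:2106.03700.

\bibitem{gsw} L. Gordon, M.~F. Schilling, M.~S. Waterman, An extreme value theory
for long head runs, Probab. Theory Related Fields 72 (1986) 279--287.

\bibitem{dj} D. Donoho, J. Jin, Higher criticism for detecting sparse heterogeneous
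mixtures, Ann. Statist. 32 (2004) 962--994.

\bibitem{is} Yu.~I. Ingster, I.~A. Suslina, Nonparametric Goodness-of-Fit Testing
Under Gaussian Models, Springer, 2003.

\bibitem{vbe} B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment
of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. 36 (1965) 299--303.

\bibitem{agg} R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson
approximations: the Chen--Stein method, Ann. Probab. 17 (1989) 9--25.

\bibitem{borell} C. Borell, The Brunn--Minkowski inequality in Gauss space, Invent.
Math. 30 (1975) 207--216.

\end{thebibliography}

\end{document}
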